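# The Worst-Case Harm of a Communication Link in Linear-Quadratic Semi-Local Voltage Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the semi-local control scheme of Zhang, Shi, Zhu, Dall'Anese, and Başar, each communication area of a distribution feeder minimizes its own cost, and the system settles at a Nash equilibrium. In their experiments, more communication gives a cheaper equilibrium. We determine how badly this can fail on linearized radial feeders with a common R/X ratio, equally weighted quadratic costs, no binding power limits, and links laid along the lines. With $N$ buses and unrestricted positive impedances, the largest factor by which one new link can raise the equilibrium cost is $\Theta(2^{4N/5})$. This order is attained with areas of at most five buses, on a feeder where control without communication is almost optimal. Choosing the best subset of given candidate links is NP-hard to approximate within $2^{\alpha N}$ for every fixed $0<\alpha<4/5$, and the exponent is tight. These constructions use widely separated impedances. If the game is strongly monotone with normalized modulus at least $1/2$, the worst harm from any number of links is $\Theta(N^2)$. With identical lines, it can still be $\Omega(N)$.

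## I. Introduction

Distributed energy resources (DERs) can regulate the voltages of a distribution feeder, but they rarely share a complete communication network. Purely local control is known to be limited [1], so a planner needs to know what a partial network is worth.

Zhang, Shi, Zhu, Dall'Anese, and Başar [2] proposed a model for this question; see also [3]. Communication links group the buses into areas, and the areas play a noncooperative game. The value of the links is measured by the loss of efficiency (LOE) of the Nash equilibrium (NE). In their 13-bus test, the LOE is about 58%, 25%, 14%, and 0 with twelve, five, three, and one areas, respectively. They describe semi-local control as lying between local and centralized control in performance, but give no theorem to this effect. We ask whether the observation can be turned into a guarantee, even an approximate one.

Later analyses bound the inefficiency of a fixed architecture. Liu et al. [4] study the loss caused by strategic local controllers, and Wang et al. [5] bound the distance between the fully decentralized equilibrium and the optimum under weak coupling. For jointly designed controllers, Yuan et al. [6] observe that performance improves with communication and leave the precise dependence open. To our knowledge, no bound comparing two nested communication networks in the game of [2] has been published.

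Comparisons of this kind are familiar in other games. The closest notion is the price of collusion of Hayrapetyan, Tardos, and Wexler [7], which measures the harm of merging players in congestion games. Başar and Zhu [8] compare information structures in differential games, and Braess-type effects of adding *physical* components to power networks appear in [9], [10]. For selfish routing, Roughgarden [11] showed that building every candidate edge is an optimal approximation algorithm unless P = NP, and Lin et al. [12] found an exponential paradox with two commodities. Our hardness result follows the pattern of [11], with a different construction.

This paper makes the following contributions, all for the linear-quadratic radial model of Assumption 1.

• We construct feeders on which every communication network that omits one particular link is almost optimal, including the empty network. Adding that link to a suitable network multiplies the cost by $\Omega(2^{4N/5})$.

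• We prove a matching upper bound for all radial feeders, impedances, and operating points. For areas of at most three or four buses, the tight orders are $4^{N/3}$ and $3^{N/2}$. For areas of at most two buses, the harm is $O(N^2)$.

• We prove that link selection is NP-hard to approximate within $2^{\alpha N}$ for $0<\alpha<4/5$. Installing every candidate link achieves the ratio $O(N2^{4N/5})$.

• We show that the strong monotonicity assumed in [2] limits the harm to a polynomial in $N$, but not to a constant. The harm is also unbounded on feeders with identical lines.

Section II sets up the model. Section III expresses the equilibrium as a least-squares solution and bounds it independently of the impedances. Sections IV and V treat worst-case harm and link selection. Section VI considers the two restricted classes of feeders, and Section VII concludes.

## II. Modeling and Problem Formulation

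We write $\|\cdot\|$ for the Euclidean and spectral norms, and $|M|_1:=\sum_{i,j}|M_{ij}|\ge\|M\|$. The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$, and $\mathbf 1_j:=\mathbf 1_{\{j\}}$.

### A. Voltage control on a radial feeder

The feeder is a tree on $\{0,1,\dots,N\}$, rooted at the feeder head $0$. Every bus $j\ge1$ has a DER and a parent $\pi(j)$. *Line $j$* joins $\pi(j)$ to $j$, and $\mathcal T_j$ consists of $j$ and its descendants.

**Assumption 1.** *Voltages follow the linearized branch flow model [13], and all lines have the same R/X ratio. The cost of DER $j$ is $\frac c2\|(p_j,q_j)-(p_j^0,q_j^0)\|^2$, with a common $c>0$ and a preferred set-point $(p_j^0,q_j^0)$. Power limits do not bind and are omitted.*

The 13-bus test in [2] uses identical lines and costs of this form. Any limits wide enough to contain the equilibria computed below leave them equilibria.

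Under Assumption 1, only the component of $(p_j-p_j^0,q_j-q_j^0)$ along the common impedance direction affects voltages. The other component vanishes at every equilibrium and optimum. Let $\eta,\gamma>0$ be the weights on voltage error and DER cost in [2]. We multiply the effective injections by $\sqrt{\gamma c}$ and the voltage errors by $\sqrt\eta$, obtaining $x,e\in\mathbb R^N$ with

$$e=Hx+d,\qquad H=\sum_{j=1}^N h_j\mathbf 1_{\mathcal T_j}\mathbf 1_{\mathcal T_j}^T\succ0. \tag{1}$$

Here $h_j>0$ is the scaled impedance of line $j$, and $d\ne0$ is the operating point. The entry $H_{ij}$ is the impedance shared by the paths from $0$ to $i$ and to $j$. Up to a factor of $1/2$, the total cost is $\|x\|^2+\|e\|^2$. Its minimum is denoted by $J^o$.

### B. Communication links and their harm

As in [2], the communication graph is a subgraph of the feeder. It is given by a set $\mathcal L$ of *linked* lines, none incident to bus $0$. The connected components that it defines on $\{1,\dots,N\}$ are the *areas*. Each area is a subtree, and its *top* is its bus nearest to $0$.

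Area $\kappa$ chooses $x_\kappa$ to minimize $\frac12(\|x_\kappa\|^2+\|e_\kappa\|^2)$. With $\tilde H:=\operatorname{diag}\{H_{\kappa,\kappa}\}$ and $L:=\tilde H^{-1}$, the pseudo-gradient of the game is

$$\Phi(x)=x+\tilde H(Hx+d)=\tilde H\,[(H+L)x+d]. \tag{2}$$

Let $J(\mathcal L)$ be the total cost at the NE, which is unique by Proposition 1 below. Then $\mathrm{LOE}(\mathcal L)=J(\mathcal L)/J^o-1$. For $\mathcal L'\subseteq\mathcal L$, the *harm* of the added links is $J(\mathcal L)/J(\mathcal L')$. Primed quantities refer to $\mathcal L'$.

## III. Equilibrium Characterization by Least Squares

We first check that the equilibria under study are the ones reached by the algorithm of [2]. Without limits, that algorithm is

$$x^{(t+1)}=x^{(t)}-\epsilon A^{(t)}\Phi(x^{(t)}), \tag{3}$$

where $A^{(t)}$ is the coordinate projection onto the areas active in slot $t$. The argument uses a potential, as in the analysis of local control in [14].

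**Proposition 1.** *[Equilibrium] The unique NE is $x=-(H+L)^{-1}d$, and it satisfies $e=-Lx$. Let $\Lambda$ be the largest eigenvalue of $I+\tilde HH$. If every area is active at least once in any $T$ consecutive slots and $0<\epsilon<2/\Lambda$, then (3) converges to the NE.*

**Proof.** Each area's cost is convex in its own action, so the equilibria are the zeros of (2). This gives the first statement.

Let $V(x)=\frac12x^T(H+L)x+d^Tx$, so that $\Phi=\tilde H\nabla V$. Since $A^{(t)}$ commutes with $\tilde H$, the step $s=x^{(t+1)}-x^{(t)}$ satisfies $s^T\nabla V=-s^TLs/\epsilon$. Also, $H+L\preceq\Lambda L$. Hence $V$ decreases by at least $(1/\epsilon-\Lambda/2)s^TLs$, and the steps tend to zero. Each block of $\Phi$ therefore tends to zero along its activation times. These are at most $T$ slots apart, so $\Phi(x^{(t)})\to0$. As $\Phi$ is an invertible affine map, the iterates converge. ■

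We will use the three matrices

$$Q:=(H+L)^{-1}H,\qquad S:=I-Q=(I+\tilde HH)^{-1},\qquad \Sigma:=LQ=(H^{-1}+\tilde H)^{-1}.$$

If the operating point is caused by a load $u$, that is, $d=-Hu$, then at the NE

$$x=Qu,\qquad e=-\Sigma u. \tag{4}$$

There are at most $N$ areas, so the Cauchy–Schwarz inequality gives $H\preceq N\tilde H$. Thus $H^{-1}+\tilde H\succeq\tilde H^{-1}/N+\tilde H\succeq(2/\sqrt N)I$, and

$$\|\Sigma\|\le\sqrt N/2,\qquad 0\prec\Sigma\preceq L. \tag{5}$$

To study $Q$, we attach two weighted vectors, called *rows*, to each bus $j$:

- The *flow row* is $f_j=\mathbf 1_{\mathcal T_j}$, with weight $h_j$.
- If $j\in\mathcal L$, the second row is the *link row* $g_j=\mathbf 1_j-\mathbf 1_{\pi(j)}$, with weight $w_j=1/h_j$.
- If $j\notin\mathcal L$, the second row is the *anchor row* $g_j=\mathbf 1_j$, with weight $w_j=1/H_{jj}$.

The $2N$ rows are treated as distinct even if two of them coincide as vectors.

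**Lemma 1.** *We have $L=\sum_jw_jg_jg_j^T$. Consequently, $Qu$ is the minimizer of*

$$E(x):=(x-u)^TH(x-u)+x^TLx=\sum_jh_j\big(f_j^T(x-u)\big)^2+\sum_jw_j(g_j^Tx)^2. \tag{6}$$

**Proof.** Fix an area $\kappa$, and let $\tilde f_j$ be the restriction of $f_j$ to it. For $j\notin\kappa$, this restriction is all ones if $j$ is an ancestor of the top, and is zero otherwise. Collecting the ancestors' terms with that of the top gives $H_{\kappa,\kappa}=\sum_{j\in\kappa}w_j^{-1}\tilde f_j\tilde f_j^T$. For $i,j\in\kappa$, the product $g_i^T\tilde f_j$ is $1$ if $i=j$ and $0$ otherwise. The two families are therefore dual bases, which gives the formula for $L$. Finally, $\nabla E=0$ reads $(H+L)x=Hu$. ■

A *basis* $\mathcal B$ is a set of $N$ linearly independent rows. Define $Q_{\mathcal B}u$ as the solution $x$ of

$$f_j^Tx=f_j^Tu\quad(f_j\in\mathcal B),\qquad g_j^Tx=0\quad(g_j\in\mathcal B). \tag{7}$$

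A classical theorem of Jacobi, see [15], says that a full-rank weighted least-squares solution is a convex combination of the solutions of the nonsingular square subsystems. Each coefficient is proportional to the squared determinant of the subsystem times the product of its weights. Applied to (6), it gives

$$Q=\sum_{\mathcal B}\lambda_{\mathcal B}Q_{\mathcal B},\qquad \sum_{\mathcal B}\lambda_{\mathcal B}=1,\qquad \lambda_{\mathcal B}\propto(\det\mathcal B)^2\prod_{a\in\mathcal B}\operatorname{weight}(a). \tag{8}$$

The matrices $Q_{\mathcal B}$ do not depend on the impedances. Weight-independent bounds for least squares are known in general [16]; here we need the exact growth rate. Let $\beta_k:=\max_{1\le s\le k}(s-1)^{1/s}$ over integers $s$, so that

$$\beta_3=2^{1/3},\qquad\beta_4=3^{1/4},\qquad\beta_k=4^{1/5}\quad(k\ge5).$$

The next proof uses the alternating-path formula for the inverse of a forest, as in [17].

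**Lemma 2.** *[Size of Basic Solutions] There is an absolute constant $C_0$ such that, if all areas have at most $k$ buses and $k\ge3$, then $|Q_{\mathcal B}|_1\le C_0\beta_k^N$ for every basis. If all areas have at most two buses, every entry of $Q_{\mathcal B}$ lies in $[-1,1]$. Both statements also hold for $Q$.*

**Proof.** By (8), it suffices to treat $Q_{\mathcal B}$.

*Step 1: Clusters and zones.* The lines whose link rows lie in $\mathcal B$ divide the areas into connected pieces. Discard each piece containing a bus whose anchor row lies in $\mathcal B$, and call the remaining pieces *clusters*. The second group of equations in (7) says that $x$ is constant on each cluster and zero elsewhere. A piece contains at most one anchor, so the number of clusters equals the number of flow rows in $\mathcal B$. If this number is zero, then $Q_{\mathcal B}=0$.

Separately, delete from the feeder the lines whose flow rows lie in $\mathcal B$. Call the components not containing bus $0$ *zones*. There is one zone per flow row. By induction from the leaves, the first group of equations says that $x$ and $u$ have the same sum on each zone.

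Let the columns of $U$ and $Z$ be the indicators of the clusters and zones. Then

$$Q_{\mathcal B}=UM^{-1}Z^T,\qquad M:=Z^TU,$$

where $M$ is square and nonsingular because (7) has a unique solution.

*Step 2: The support of $M$ is a forest.* Join a zone to a cluster when they intersect. All these sets are subtrees, and when two subtrees intersect, the deeper of their tops belongs to both. If there were a cycle, take a set on it whose top is deepest. Both of its neighbors would contain that top. This is impossible, since the neighbors are two different zones or two different clusters.

Since $\det M\ne0$, we can number the clusters $\mathcal C_i$ and zones $\mathcal Z_i$ so that $b_i:=|\mathcal C_i\cap\mathcal Z_i|\ge1$. Draw an arc $i\to l$ when $i\ne l$ and $\mathcal C_i$ meets $\mathcal Z_l$. This digraph is obtained by contracting a matching in a forest, so it is an oriented forest.

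The Neumann series of $M$ about its diagonal therefore terminates. The nonzero entries of $M^{-1}$ correspond to the directed paths $i_1\to\dots\to i_n$ with $n\ge1$, and

$$\big|(M^{-1})_{i_n,i_1}\big|=\frac{\prod_{t<n}|\mathcal C_{i_t}\cap\mathcal Z_{i_{t+1}}|}{\prod_{t\le n}b_{i_t}}\le\frac1{b_{i_1}}\prod_{t<n}\big(|\mathcal C_{i_t}|-1\big). \tag{9}$$

This proves the claim for areas of at most two buses.

*Step 3: Summing over paths.* Let $k\ge3$. The entry (9) appears $|\mathcal C_{i_n}||\mathcal Z_{i_1}|$ times in $Q_{\mathcal B}$. Let $\nu$ be the number of buses outside the clusters of the path. The zone $\mathcal Z_{i_1}$ meets no later cluster of the path, since that would close a cycle. Hence $|\mathcal Z_{i_1}|\le b_{i_1}+\nu\le b_{i_1}(1+\nu)$.

Every cluster satisfies $|\mathcal C|-1\le\beta_k^{|\mathcal C|}$ and $|\mathcal C|\le2\beta_k^{|\mathcal C|}$. The path thus contributes at most $2(1+\nu)\beta_k^{N-\nu}$ to $|Q_{\mathcal B}|_1$.

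It remains to count the paths with a given $\nu$. Each omits at most $\nu$ vertices of the oriented forest. Fix one such path $\Pi$, and let $v$ be an endpoint of any such path. There are at most $\nu$ possibilities with $v\notin\Pi$. If $v\in\Pi$, the path ending at $v$ omits all of $\Pi$ on one side of $v$, so $v$ is among the first or last $\nu+1$ vertices of $\Pi$. A path in a forest is determined by its endpoints, so there are at most $(3\nu+2)^2$ such paths. Since $\beta_k\ge2^{1/3}$,

$$|Q_{\mathcal B}|_1\le\beta_k^N\sum_{\nu\ge0}2(1+\nu)(3\nu+2)^22^{-\nu/3}=:C_0\beta_k^N.\qquad■$$

For the constructions, we need a way to make one term of (8) dominate.

**Lemma 3.** *[Dominant Basis] Let $\tau\ge1$. Suppose that every row outside a basis $\mathcal B$ is a linear combination of rows of $\mathcal B$ whose weights are at least $\tau$ times its own. Then $\|Q-Q_{\mathcal B}\|\le2C_0(8N)^N/\tau$.*

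**Proof.** Let $\mathcal D\ne\mathcal B$ be another basis, and expand the rows of $\mathcal D\setminus\mathcal B$ in $\mathcal B$. The square block of coefficients on $\mathcal B\setminus\mathcal D$ is nonsingular. A nonzero term of its determinant pairs each row of $\mathcal D\setminus\mathcal B$ with a different row of $\mathcal B\setminus\mathcal D$ that is at least $\tau$ times heavier. The weight product of $\mathcal D$ is therefore at most $1/\tau$ times that of $\mathcal B$.

All rows have entries in $\{0,\pm1\}$, so by Hadamard's inequality the squared determinant of a basis lies in $[1,N^N]$. Hence $\lambda_{\mathcal D}\le N^N/\tau$. There are at most $4^N$ bases, and Lemma 2 gives $\|Q_{\mathcal D}-Q_{\mathcal B}\|\le2C_02^N$. The claim follows from (8). ■

## IV. Worst-Case Harm of Communication Links

### A. One harmful link

Fix $k\ge2$ and $n\ge1$, and let $N=nk+1$. The *chain feeder* with parameter $\tau\ge1$ is the path $0,1,\dots,N$ with impedances

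$$h_1=\tau^4,\qquad h_{ik+1}=\tau\quad(1\le i\le n),\qquad h_j=\tau^{-3}\ \text{otherwise}. \tag{10}$$

Let $\mathcal L^\star$ be the communication network with areas

$$\mathcal K_0=\{1\},\qquad\mathcal K_i=\{(i-1)k+2,\dots,ik+1\}\quad(1\le i\le n).$$

In particular, line $N$ is linked. The only disturbance is a unit load at the last bus, so $u=\mathbf 1_N$ and $d=-Hu$.

**Theorem 1.** *[Exponential Harm] Under Assumption 1, fix $k\ge2$, $n\ge1$, and $\delta>0$. For all sufficiently large $\tau$, the chain feeder satisfies*

*i) $\mathrm{LOE}(\mathcal L')\le\delta$ for every $\mathcal L'$ that does not contain line $N$;*

*ii) $\mathrm{LOE}(\mathcal L^\star)\ge(k-1)^{2n}$;*

*iii) $J(\mathcal L^\star)\ge(k-1)^{2n}J(\mathcal L^\star\setminus\{N\})$.*

**Proof.** All limits are taken as $\tau\to\infty$. The choice $x=u$ has cost $1$. For any $x$, we have $e_N-e_{N-1}=\tau(x_N-1)$, so the cost is at least

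$$x_N^2+\tfrac{\tau^2}2(x_N-1)^2\ge\frac{\tau^2}{\tau^2+2}.$$

Hence $J^o\to1$.

Suppose that $N\notin\mathcal L'$. Bus $N$ is then an area by itself, so $E'(u)=u^TL'u=1/H_{NN}\le\tau^{-4}$. The NE $x'$ minimizes $E'$, and every $h_j\ge\tau^{-3}$. By (6),

$$\sum_j\big(f_j^T(x'-u)\big)^2\le\tau^{-1}.$$

The flow rows span $\mathbb R^N$, so $x'\to u$. By (4) and (5),

$$\|e'\|^2\le\|\Sigma'\|\,u^T\Sigma'u\le\sqrt N\,\tau^{-4}/2.$$

Thus $J(\mathcal L')\to1$. There are finitely many $\mathcal L'$, which proves i).

For $\mathcal L^\star$, let $\mathcal B$ consist of the $n(k-1)$ link rows and the $n+1$ flow rows $f_{ik+1}$, $0\le i\le n$. The link equations in (7) say that $x$ takes a single value $t_i$ on $\mathcal K_i$. The flow equations are

$$t_i+k\sum_{l>i}t_l=1,\qquad0\le i\le n.$$

This system is triangular, so $\mathcal B$ is a basis. Its solution is

$$t_n=1,\qquad t_{i-1}=-(k-1)t_i. \tag{11}$$

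Rows in $\mathcal B$ have weight at least $\tau^{-1}$, and all other rows have weight at most $\tau^{-3}$. By Lemma 3, the NE tends to the vector described by (11). Therefore

$$\liminf J(\mathcal L^\star)\ge(k-1)^{2n}+k\sum_{i=0}^{n-1}(k-1)^{2i}\ge(k-1)^{2n}+2. \tag{12}$$

Together with $J^o\to1$ and $J(\mathcal L^\star\setminus\{N\})\to1$, this proves ii) and iii). ■

**Remark 1.** The recursion (11) has a simple interpretation. Far from the feeder head, the DERs of an area have almost equal sensitivities, so the area spreads its effort evenly among them. To cancel the flow on its last line, it moves all $k$ DERs, although only one lies beyond that line. The other $k-1$ disturb the next area upstream, which reacts in the same way. The limiting factor in (12) is $7$ on four buses ($k=3$, $n=1$) and $341$ on eleven buses ($k=5$, $n=2$).

### B. A matching upper bound

**Lemma 4.** *[Comparison of Equilibria] Let $\mathcal L'\subseteq\mathcal L$. Suppose that each area of $\mathcal L$ has at most $k$ buses and is a union of at most $r$ areas of $\mathcal L'$. Then*

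$$\sqrt{\frac{J(\mathcal L)}{J(\mathcal L')}}\le\min\Big\{3\sqrt r\big(|Q|_1+\sqrt N\big),\ \ 1+\tfrac12\sqrt N+(k+2)\|S\|\Big\}. \tag{13}$$

**Proof.** We may assume $r\le k\le N$. Set $y:=-\tilde He'$. Since $-d=Hx'-e'=Hx'+Ly$, Proposition 1 gives

$$x=y+Q(x'-y)=x'+S(y-x'),\qquad e=S^Te'-\Sigma x'. \tag{14}$$

To bound $y$, fix a bus $j$ and an area $\sigma$ of $\mathcal L'$ with top $\rho$. If $j\in\mathcal T_\rho$, let $a$ be the last bus of $\sigma$ on the path from $0$ to $j$. Then $H_{j,\sigma}=H_{a,\sigma}$. If $j\notin\mathcal T_\rho$, take $a=\rho$. Then $H_{j,\sigma}=(H_{j\rho}/H_{\rho\rho})H_{a,\sigma}$, and the scalar factor lies in $[0,1]$. Since $x'_a=-H_{a,\sigma}e'_\sigma$, both cases give

$$|H_{j,\sigma}e'_\sigma|\le\|x'_\sigma\|.$$

Let $\kappa$ be the area of $\mathcal L$ containing $j$. Summing over $\sigma\subseteq\kappa$ gives $|y_j|\le\sqrt r\|x'_\kappa\|$. Hence

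$$\|y\|_\infty\le\sqrt r\|x'\|,\qquad\|y\|\le\sqrt{rk}\,\|x'\|.$$

From (14) and (5), we now obtain

$$\|x\|\le\min\big\{\sqrt{rN}+2\sqrt r\,|Q|_1,\ 1+(k+1)\|S\|\big\}\,\|x'\|,$$

$$\|e\|\le\|S\|\|e'\|+\tfrac12\sqrt N\|x'\|.$$

Adding these bounds and using $\|S\|\le1+|Q|_1$ yields (13). ■

**Theorem 2.** *[Upper Bound] There is an absolute constant $C$ with the following property. Under Assumption 1 and the hypotheses of Lemma 4, for all impedances and operating points,*

$$J(\mathcal L)\le C\,r\,\beta_k^{2N}J(\mathcal L')\quad\text{if }k\ge3,\qquad J(\mathcal L)\le CN^2J(\mathcal L')\quad\text{if }k=2.$$

**Proof.** For $k\ge3$, substitute $|Q|_1\le C_0\beta_k^N$ and $\sqrt N\le\beta_k^N$ into the first bound of (13). For $k=2$, Lemma 2 gives $\|Q\|\le N$, so $\|S\|\le N+1$, and the second bound applies. ■

**Corollary 1.** *[Tight Order] Under Assumption 1, let $R_k(N)$ be the supremum of the harm of one link, over all radial feeders with $N$ DER buses, operating points, and communication networks whose resulting areas have at most $k$ buses. For $k\ge3$ and $N\ge6$,*

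$$\tfrac1{16}\beta_k^{2N}\le R_k(N)\le2C\beta_k^{2N}.$$

*Thus $R_3(N)=\Theta(4^{N/3})$, $R_4(N)=\Theta(3^{N/2})$, and $R_k(N)=\Theta(2^{4N/5})$ uniformly in $k\ge5$.*

**Proof.** One link merges two areas, so the upper bound is Theorem 2 with $r=2$. For the lower bound, apply Theorem 1 with area size $s=\min\{k,5\}$ and $n=\lfloor(N-1)/s\rfloor$. Attach the remaining buses directly to bus $0$ with $d_j=0$, so that they are decoupled and cost nothing. The harm is at least

$$(s-1)^{2n}=\beta_k^{2sn}\ge\beta_k^{2(N-s)}\ge\beta_k^{2N}/16.\qquad■$$

**Remark 2.** Theorem 2 does not extend to binding limits. Take the path $0,1,2,3$ with $h_1=\tau$, $h_2=h_3=\theta$, and $d=\mathbf 1_3$, and force $x_3=0$. Without links, the NE is $x=0$ and the cost is $1$. Now link line $3$ and let $\theta\to0$. The equilibrium equations tend to the nonsingular system

$$x_1=-\tau v,\qquad x_2=-\tau(2v+1),\qquad v=\tau(x_1+x_2).$$

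Thus $2x_1-x_2=\tau$, and the limiting cost is at least $\tau^2/5$.

## V. Hardness of Link Selection

Since links can hurt, a planner may wish to leave some unused even when they are free. In the *link selection problem*, the input is a radial feeder with rational $h$ and $d$, a set $\mathcal L_0$ of installed links, and a set $\mathcal L_1$ of candidate links. The goal is to minimize $J(\mathcal L)$ subject to $\mathcal L_0\subseteq\mathcal L\subseteq\mathcal L_0\cup\mathcal L_1$.

**Theorem 3.** *[Tight Inapproximability Exponent] Under Assumption 1, installing all candidate links has approximation ratio $O(N2^{4N/5})$. Unless P = NP, no polynomial-time algorithm has ratio $2^{\alpha N}$ for any fixed $0<\alpha<4/5$, even when all areas of $\mathcal L_0\cup\mathcal L_1$ have at most five buses.*

**Proof.** The first claim is Theorem 2, with $\mathcal L'$ an optimal choice and $r\le N$.

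For the second, we reduce from the NP-complete Subset Sum problem [18]. Given positive integers $a_1,\dots,a_\ell$ and $b$, it asks whether $\sum_{i\in\mathcal I}a_i=b$ for some $\mathcal I\subseteq\{1,\dots,\ell\}$. Put $a_0=-b$.

*Construction.* Start from the chain feeder with $k=5$, with $n$ and $\tau$ to be chosen. For each $0\le i\le\ell$, attach a bus $i'$ to bus $5n+1$ and a bus $i''$ to $i'$. Then $N=5n+2\ell+3$. Set

$$h_{i'}=\tau^{-2},\qquad h_{i''}=\tau,\qquad u=\sum_{i=0}^\ell a_i(\mathbf 1_{i''}-\mathbf 1_{i'}),\qquad d=-Hu.$$

The installed links are $\mathcal L^\star$ and line $0''$. The candidates are lines $1'',\dots,\ell''$.

*The dominant basis.* Suppose that the candidates indexed by $\mathcal I$ are chosen, and let $\mathcal I_0=\mathcal I\cup\{0\}$. Let $\mathcal B$ consist of all link rows, the rows $f_{5i+1}$ for $0\le i\le n$, all rows $f_{i''}$, and the rows $f_{i'}$ with $i\notin\mathcal I_0$. These are $N$ rows.

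On the laterals, (7) gives $x_{i''}=a_i$. It gives $x_{i'}=a_i$ for $i\in\mathcal I_0$ and $x_{i'}=-a_i$ otherwise. On the chain, $x$ equals $t_i$ on $\mathcal K_i$, where

$$t_n=-2\sum_{i\in\mathcal I_0}a_i,\qquad t_{i-1}=-4t_i.$$

The solution is unique, so $\mathcal B$ is a basis. All its weights are at least $\tau^{-2}$.

For $i\in\mathcal I_0$, the omitted row $f_{i'}$ has weight $\tau^{-2}$ and equals $2f_{i''}-g_{i''}$, a combination of basis rows of weights $\tau$ and $\tau^{-1}$. Every other omitted row has weight at most $\tau^{-3}$. Lemma 3 therefore applies for every $\mathcal I$.

Choose an integer $\tau\ge2C_0(8N)^N\|u\|$ whose bit length is polynomial in $N$ and the input length. The NE then satisfies $\|x-Q_{\mathcal B}u\|\le1$.

*The gap.* If $\mathcal I$ solves the Subset Sum instance, all $t_i$ vanish and $\|Q_{\mathcal B}u\|=\|u\|$. Using (4), (5), $\|u\|\ge1$, and $N\ge10$, we obtain

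$$J\le(\|u\|+1)^2+\tfrac N4\|u\|^2\le N\|u\|^2.$$

Otherwise, $|t_0|\ge2\cdot4^n$, so $J\ge x_1^2\ge16^n$.

Since $5\alpha<4$, we can choose $n$ linear in the input length so that $16^n>2^{\alpha N}N\|u\|^2$. An algorithm with ratio $2^{\alpha N}$ must then return a solution of the Subset Sum instance whenever one exists. ■

## VI. Two Restricted Classes of Feeders

The impedances in (10) span many orders of magnitude. We now consider separately two features of the 13-bus test in [2]: strong monotonicity and identical lines.

### A. Strongly monotone games

The convergence analysis in [2] assumes that $\Phi$ is strongly monotone. In our variables, $m$-strong monotonicity means

$$v^T(I+\tilde HH)v\ge m\|v\|^2\quad\text{for all }v.$$

The normalized value $m=1$ corresponds to the modulus $\gamma c$, which is the value reported for all four networks in [2, Table I].

**Theorem 4.** *[Harm Under Monotonicity] Under Assumption 1, suppose that the game for $\mathcal L$ is $m$-strongly monotone for some $m>0$. Then, for every $\mathcal L'\subseteq\mathcal L$,*

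$$\frac{J(\mathcal L)}{J(\mathcal L')}\le\Big(1+\tfrac12\sqrt N+(N+2)\min\{1/m,\sqrt2N\}\Big)^2. \tag{15}$$

*Conversely, for every even $N$ and $\delta\in(0,1)$, there are a line feeder, an operating point, and a network $\mathcal L$ with $J(\mathcal L)\ge(1-\delta)(N^2/4)J(\emptyset)$, for which both games are $(1-\delta)$-strongly monotone.*

**Proof.** Strong monotonicity gives $\|S\|\le1/m$. It also gives $S+S^T=S^T(S^{-1}+S^{-T})S\succ0$.

Write $S=P+W$, with $P$ symmetric and $W$ skew-symmetric. The matrix $\tilde HH$ is a product of two positive definite matrices, so the eigenvalues of $S$ lie in $(0,1)$. In the Frobenius norm,

$$0\le\operatorname{tr}S^2=\|P\|_F^2-\|W\|_F^2,\qquad\|P\|_F\le\operatorname{tr}P=\operatorname{tr}S\le N.$$

Thus $\|S\|\le\sqrt2N$, and the second bound in (13) proves (15).

For the converse, take a path with $h_1=\tau$ and all other impedances equal to $\theta$. Let the areas of $\mathcal L$ be its two halves, and let $d$ equal $1$ on one half and $-1$ on the other.

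At $\theta=0$, we have $H=\tau\mathbf 1\mathbf 1^T$. If $s\in\{1,N/2\}$ is the common area size, then

$$I+\tilde HH=I+s\tau^2\mathbf 1\mathbf 1^T\succeq I,\qquad x=-s\tau d,\qquad e=d.$$

The ratio of the two costs is $(1+N^2\tau^2/4)/(1+\tau^2)$, which tends to $N^2/4$ as $\tau\to\infty$. For fixed $\tau$, the equilibria and the monotonicity moduli are continuous at $\theta=0$. Choosing $\tau$ large and then $\theta>0$ small completes the proof. ■

**Remark 3.** Among games with $m\ge1/2$, the worst harm is therefore $\Theta(N^2)$; for odd $N$, attach one undisturbed bus to bus $0$. For any $m>0$, the harm is $O(N^4)$. It follows that the games of Theorem 1 with $k\ge3$ and large $n$ are not strongly monotone. The algorithm (3) still converges to their equilibria, by Proposition 1.

### B. Identical lines

**Proposition 2.** *Under Assumption 1, for every $k\ge1$ there are a radial feeder with $N=k^2+4k$ DER buses and identical lines, an operating point, and a network $\mathcal L$ such that $J(\mathcal L)\ge(k^2/12)J(\emptyset)$.*

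**Proof.** Give every line the impedance $h=(k+1)^{-2}\le1/4$. Take a trunk path of $k^2+2k$ buses, and attach to its last bus the centers of two stars of $k$ buses each. Then $H_{jj}=1$ at the centers and $H_{jj}=1+h$ at the other star buses. Let $\mathcal L$ make each star an area, and leave the trunk unlinked.

Call a vector *odd* if it vanishes on the trunk and has opposite values at corresponding buses of the two stars. Odd injections produce no flow on the trunk. Hence $H$ preserves odd vectors, as does $\tilde H$ for either network. On the first star, $H$ acts on them as $G=h(\mathbf 1\mathbf 1^T+I_0)$, where $I_0$ is the identity with the center's entry set to zero.

Let $e$ be the odd vector equal to $1$ on the first star. Set $x=-\tilde He$ and $d=e-Hx$, so that $x$ is the NE for $\mathcal L$. On the first star, $k\le-x_j\le k+1$, and therefore $1\le d_j\le2$. In particular, $J(\mathcal L)\ge2k^3$.

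Without links, the equilibrium is also odd. On the first star it satisfies $(I+GD)e'=d$ and $x'=-De'$, where $D$ is diagonal with entries in $[1,1+h]$. Multiplying by $e'^TD$ and using $G\succeq0$ gives $e'^TDe'\le e'^TDd$. By the Cauchy–Schwarz inequality,

$$e'^TDe'\le d^TDd\le4k(1+h).$$

Since $I+D^2\preceq(2+h)D$, the two stars together have cost $J(\emptyset)\le8k(1+h)(2+h)\le24k$. ■

## VII. Concluding Remarks

Semi-local control need not perform between local and centralized control. In the linear-quadratic radial model without binding limits, one link can multiply the equilibrium cost by $\Theta(2^{4N/5})$ in the worst case, and the same exponent governs the hardness of link selection. Strong monotonicity, which [2] assumes for convergence, also excludes exponential harm, although it permits quadratic harm.

These are worst-case statements, and they do not estimate the harm on a typical feeder. Two gaps remain. With identical lines, we have proved that the harm can be linear in $N$, but we have not determined its exact order. Under strong monotonicity with no lower bound on the modulus, the worst harm lies between the orders $N^2$ and $N^4$.
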